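\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Stability and Disturbance Rejection\\
for SISO Adaptive Harmonic Steady-State Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Kamaldar and Hoagg on
adaptive harmonic steady-state (AHSS) control. The setting is theirs: a
single-input single-output system that has nonzero gain at the disturbance
frequency and is assumed to reach harmonic steady state between updates. We
show that the equilibrium with zero output and exact gain estimate is Lyapunov
stable, and that the disturbance is asymptotically rejected if the initial
estimate is nonzero and not exactly $180^\circ$ from the true gain. The proof
constructs no Lyapunov function and uses no outside result.
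\end{abstract}

\section{Introduction}

Tonal noise and vibration can be canceled by an actuator that produces a
sinusoid of the right amplitude and phase. Harmonic steady-state (HSS) control
finds this sinusoid iteratively, using an estimate of the frequency response
at the disturbance frequency. For a single-input single-output (SISO) system,
the iteration is unstable if the phase error of the estimate exceeds
$90^\circ$. Methods that update the estimate online are given in
\cite{chandrasekar2006,pigg2010}.

Kamaldar and Hoagg \cite{kh2016} introduce an adaptive harmonic steady-state
(AHSS) controller that needs no external excitation. Their main result
\cite[Theorem~3]{kh2016} concerns the SISO steady-state model. It gives
Lyapunov stability, as well as disturbance rejection from every nonzero initial
estimate whose phase error is not $180^\circ$. Later work treats systems with
at least as many controls as measurements \cite{kh2020} and decentralized
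architectures \cite{kamaldar2018}.

A standard convergence tool in discrete-time adaptive control is the key
technical lemma of \cite{goodwin1980}, which requires an estimator inequality
and a linear growth bound, and does not address Lyapunov stability. Logarithmic
Lyapunov functions can give both stability and convergence \cite{akhtar2005},
and this is the approach of \cite{kh2016}. That proof combines a dissipation
inequality for the estimator with an expansion of the change in output power.
It then tunes two weights to absorb an indefinite term and sums the resulting
inequality.

In this paper, we prove the full theorem without any of these steps. The
estimate moves along a line segment toward the true gain, and the hypothesis
says that this segment misses the origin. An output that did not tend to zero
would therefore drive the estimate to the true gain. Near the true gain,
however, the output contracts, which is a contradiction. The same contraction
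gives Lyapunov stability.

The two closed-loop identities that we use are due to \cite{kh2016} and are
rederived below. The identity for the estimation error appears late in
\cite[Appendix~A]{kh2016}, where it serves only to bound the estimate away from
zero. Our contribution is to observe that it makes the Lyapunov analysis
unnecessary. The general idea that a persistent output forces adaptation until
the loop is stable is classical; see, for example, \cite{willems1984} and the
related notion of tunability in \cite{morse1990}. We know of no earlier proof
of the theorem that is simpler than the one in \cite{kh2016}, although we have
consulted only the abstracts of \cite{kh2020,kamaldar2018}.

\section{Notation}

We write $\bar z$ for the conjugate of $z\in\mathbb{C}$ and $\jmath$ for the
imaginary unit. The nonnegative and positive integers are $\mathbb{N}$ and
$\mathbb{Z}^+$. For $z,w\in\mathbb{C}$, the segment joining them is
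$[z,w]\triangleq\{tz+(1-t)w:0\le t\le1\}$.

\section{Problem Formulation}

Consider an asymptotically stable SISO linear time-invariant system with
control $u$, measured output $y$, and transfer function $G_{yu}$ from $u$ to
$y$. A sinusoidal disturbance of known frequency $\omega$ acts on the system,
and its steady-state contribution to $y$ is
${\rm Re}(\hat d e^{\jmath\omega t})$, where $\hat d\in\mathbb{C}$.

Fix an update period $T_{\rm s}>0$. On $[kT_{\rm s},(k+1)T_{\rm s})$, the
control is $u(t)={\rm Re}(u_ke^{\jmath\omega t})$, where $u_k\in\mathbb{C}$,
and the complex amplitude of $y$ measured at frequency $\omega$ is denoted by
$y_{k+1}$. As in \cite{kh2016}, transients are neglected, so that
\begin{equation}\label{plant}
y_{k+1}=M_*u_k+\hat d,\qquad k\in\mathbb{N},
\end{equation}
and $M_*\triangleq G_{yu}(\jmath\omega)$ is assumed to be nonzero. All results
below concern the model \eqref{plant}. The goal is to steer $u_k$ to the
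canceling control $u_*\triangleq-\hat d/M_*$ without knowing $M_*$ or $\hat d$.

\section{Adaptive Harmonic Steady-State Control}

We now recall the SISO form of the controller in \cite{kh2016}. Its parameters
are $\mu,\gamma\in(0,1]$ and $\nu_1,\nu_2>0$, and it maintains an estimate
$M_k$ of $M_*$. Given $u_0,M_0\in\mathbb{C}$, for each $k\in\mathbb{Z}^+$ the
control is $u_k=u_{k-1}+v_k$, where
\begin{equation}\label{control}
v_k\triangleq-\rho_k\bar M_{k-1}y_k,\qquad
\rho_k\triangleq\frac{\mu}{\nu_1+|M_{k-1}|^2}.
\end{equation}
Once $y_{k+1}$ is measured, the estimate takes the normalized gradient step
\begin{equation}\label{estimator}
M_k=M_{k-1}-\frac{\gamma\,[M_{k-1}v_k-(y_{k+1}-y_k)]\,\bar v_k}
{\nu_2\rho_k^2+|v_k|^2}.
\end{equation}
These are equations (11), (14), and (15) of \cite{kh2016}, with the numerator
and denominator of (14) divided by $(\nu_1+|M_{k-1}|^2)^2$.

\section{Stability Analysis}

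For $k\in\mathbb{Z}^+$, \eqref{plant} gives $y_{k+1}-y_k=M_*v_k$. Combining
this with \eqref{control} and \eqref{estimator}, respectively, we obtain the
closed-loop system
\begin{align}
y_{k+1}&=g(M_{k-1})\,y_k,\label{yloop}\\
M_k-M_*&=(1-\theta_k)(M_{k-1}-M_*),\label{Mloop}
\end{align}
where
\begin{align}
g(M)&\triangleq1-\frac{\mu M_*\bar M}{\nu_1+|M|^2},\label{g}\\
\theta_k&\triangleq\frac{\gamma|v_k|^2}{\nu_2\rho_k^2+|v_k|^2}
=\frac{\gamma|M_{k-1}y_k|^2}{\nu_2+|M_{k-1}y_k|^2}.\label{theta}
\end{align}
The state of \eqref{yloop} and \eqref{Mloop} at step $k$ is $(y_k,M_{k-1})$.

The admissible initial estimates form the set
\[
\mathcal{A}\triangleq\mathbb{C}\setminus\{-sM_*:s\ge0\}
\]
of nonzero numbers that are not $180^\circ$ from $M_*$, which is written
$\mathcal{M}\setminus\{0\}$ in \cite{kh2016}. Since $M_*\ne0$, the equation
$tM_0+(1-t)M_*=0$ holds if and only if $t\neq0$ and $M_0=-\frac{1-t}{t}M_*$.
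Thus,
\begin{equation}\label{segment}
M_0\in\mathcal{A}\iff0\notin[M_0,M_*].
\end{equation}

The next result is \cite[Theorem~3]{kh2016}. Appendix~A contains the new proof.

\begin{theorem}\label{main}
Let $M_*\ne0$, $\mu,\gamma\in(0,1]$, and $\nu_1,\nu_2>0$, and apply the AHSS
controller \eqref{control} and \eqref{estimator} to the SISO model
\eqref{plant}. Then:
\begin{enumerate}
\item[i)] The equilibrium $(0,M_*)$ of \eqref{yloop} and \eqref{Mloop} is
Lyapunov stable.
\item[ii)] If $u_0\in\mathbb{C}$ and $M_0\in\mathcal{A}$, then $M_k$ is
bounded, and $y_k\to0$ and $u_k\to u_*$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\section{Numerical Examples}

The two examples below can be checked by hand and are not used in the proof. In
both, $M_*=\hat d=1$, $\mu=\gamma=\nu_1=\nu_2=1$, and $u_0=0$, so that $y_1=1$.

\textbf{Example 1.} \textit{No phase error.}
Let $M_0=2$. By \eqref{Mloop}, $M_k$ stays in $[1,2]$, where
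$\frac12\le g\le\frac35$. Hence $|y_k|\le(\frac35)^{k-1}$. The numbers
$\theta_k\le4|y_k|^2$ are summable and less than $1$, so
$M_k-1=\prod_{i=1}^k(1-\theta_i)$ has a positive limit. Thus, the disturbance
is rejected even though $M_k\not\to M_*$. In Appendix~A, $M_k\to M_*$ is
derived only under a hypothesis that is then refuted.

This example also shows a small gap in \cite[Appendix~A]{kh2016}. For
$M_0\ne M_*$, that proof divides by the square of the distance $c_2$ from the
origin to the whole line through $M_0$ and $M_*$. Here $c_2=0$, as it is
whenever $M_0=sM_*$ with $s>0$ and $s\neq1$. Using the segment in place of the
line closes the gap. \hfill$\triangle$

\textbf{Example 2.} \textit{Phase error of $180^\circ$.}
Let $M_0=-1$. Then $\theta_1=\frac12$, $M_1=0$, and $y_2=\frac32$. A zero
estimate gives $v_k=0$, which halts both updates, so $y_k=\frac32$ for all
$k\ge2$. Thus, the hypothesis $M_0\in\mathcal{A}$ cannot be weakened to
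$M_0\ne0$. \hfill$\triangle$

\section*{Appendix A: Proof of Theorem \ref{main}}

\begin{proof}
Since $0\le\theta_k<1$, \eqref{Mloop} shows that $|M_k-M_*|$ is nonincreasing
and that $M_k\in[M_0,M_*]$ for all $k$. In particular, $M_k$ is bounded. Next,
$g$ is continuous and
\[
g(M_*)=1-\frac{\mu|M_*|^2}{\nu_1+|M_*|^2}\in(0,1),
\]
so there exist $r\in(0,1)$ and an open disk $\mathcal{D}$ centered at $M_*$
such that $|g|\le r$ on $\mathcal{D}$.

To show i), let $M_0\in\mathcal{D}$. Then $M_k\in\mathcal{D}$ for all $k$, so
\eqref{yloop} implies that $|y_k|$ is also nonincreasing. Thus, on the
neighborhood $\mathbb{C}\times\mathcal{D}$ of $(0,M_*)$, the distance from the
state to $(0,M_*)$ never increases, which gives Lyapunov stability.

To show ii), let $M_0\in\mathcal{A}$, and suppose that $y_k\not\to0$. By
\eqref{segment}, the compact segment containing $M_k$ misses the origin, so
$M_{k-1}y_k\not\to0$. It follows from \eqref{theta} that there exists
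$\varepsilon>0$ such that $\theta_k\ge\varepsilon$ for infinitely many $k$.
Hence, \eqref{Mloop} yields
\[
|M_k-M_*|=|M_0-M_*|\prod_{i=1}^k(1-\theta_i)\to0.
\]
For all large $k$, we therefore have $M_{k-1}\in\mathcal{D}$ and
$|y_{k+1}|\le r|y_k|$, which contradicts $y_k\not\to0$. Thus, $y_k\to0$, and
\eqref{plant} gives $u_k-u_*=y_{k+1}/M_*\to0$.
\end{proof}

\end{document}
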